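\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ran}{\mathbb{R}_{\mathrm{an}}}
\newcommand{\VaR}{\mathrm{VaR}}

\begin{document}

\noindent
{\Large \bf Indices of maximal tail dependence exist in every explicit model}

\vspace*{8mm}

\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\textbf{Abstract.}
The indices of maximal tail dependence of Furman, Su and Zitikis are defined under the proviso that certain limits exist, and similar provisos underlie most of multivariate extreme value theory. We prove that the limits exist in every \textit{explicit model} with continuous margins. By this we mean a function of finitely many latent variables, where the function and the joint density are definable in the Pfaffian closure of the restricted analytic field. The usual elliptical, Archimedean, factor and vine copulas arise in this way, whether or not they have a closed form. For every such copula, the maximal probability is regularly varying, the three indices exist, and the comparison with any other such copula is well defined. The copula also lies in a max-domain of attraction and has a limit set. If its diagonal is bounded below by a power, it satisfies the Ledford--Tawn and Wadsworth--Tawn conditions. These results follow from a theorem on integration: the integral of a non-negative definable function over any number of its variables is within a factor $1+\eps$ of a definable function of the remaining ones.

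\section{Introduction}
\label{s-intro}

An analysis of extreme co-movements of risks usually involves
\begin{enumerate}[1)]
\item a model, assembled from latent factors, mixing variables, common shocks or pair-copulas; and
\item an assumption that the joint tail of the model is regular, so that the chosen indices of tail dependence are defined (cf., e.g., Ledford and Tawn, 1996; de Haan and Ferreira, 2006; Hua and Joe, 2011; Wadsworth and Tawn, 2013; Nolde and Wadsworth, 2022).
\end{enumerate}
It is widely believed that 2) holds for any model that one would write down in 1). Our aim is to turn this belief into a theorem.

The question is especially difficult for the indices of Furman et al.\ (2015). These authors showed that the diagonal of a copula can understate its tail dependence, and they replaced it by the most probable rectangle of the same area. For a copula $C$ of dimension $d\ge2$, the resulting maximal probability is
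\begin{equation}\label{pistar}
\Pi^*(u):=\max\big\{C(v):\ v\in[0,1]^d,\ v_1\cdots v_d=u^d\big\},\qquad 0<u\le 1 .
\end{equation}
Their indices, introduced for $d=2$, are
\begin{equation}\label{lamchi}
\lambda_L^*:=\lim_{u\downarrow0}\frac{\Pi^*(u)}{u},\qquad
\chi_L^*:=\lim_{u\downarrow0}\frac{d\log u}{\log \Pi^*(u)}-1,
\end{equation}
and the exponent $\kappa_L^*$ in
\begin{equation}\label{kap}
\Pi^*(u)=\ell^*(u)\,u^{\kappa_L^*},\qquad \ell^* \text{ slowly varying at } 0 .
\end{equation}
The existence of limits (\ref{lamchi}) and of representation (\ref{kap}) is assumed. To verify it for a given model, one has to integrate out the latent variables, invert the margins, and then maximize. Each of these steps usually leaves the realm of closed forms.

Furman et al.\ (2015) treated several families directly, and Furman et al.\ (2016) settled the Gaussian copula. The most general result we know is due to Koike et al.\ (2026a): if a bivariate copula has a non-zero tail copula, then $\lambda_L^*$ and a path of maximal dependence exist (for higher dimensions, cf.\ Koike et al., 2026b). That result presupposes the tail copula, and it does not cover tail independence, which is the case for which $\kappa_L^*$ was designed. The classical regularity assumptions have likewise been verified one class of models at a time, under hypotheses on the tails of the ingredients. We refer to Joe et al.\ (2010) and Simpson et al.\ (2021) for vines, and to Engelke et al.\ (2019) for random scale constructions.

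We make no hypothesis on the tails of the ingredients. We ask only that the model has finitely many latent variables and is written with non-oscillating functions, in a sense made precise by the theory of o-minimal structures. The idea that such formulas have limits goes back to Hardy (1910), and the theory copes easily with inversion and maximization. The obstacle is integration. Parametric integrals are well understood for globally subanalytic integrands and their logarithms (Comte et al., 2000; Cluckers and Miller, 2011), but this class excludes even the normal density. For more general integrands, Karpinski and Macintyre (1997) approximate volumes up to an additive error, which says nothing about rare events, and Kaiser (2005) studies the set of parameters for which an integral converges. We obtain approximations with a small \textit{relative} error, for any number of variables of integration and with exponentials allowed. To our knowledge this is new even for the real exponential field.

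Section \ref{s-main} defines explicit models and states the two main theorems. Section \ref{s-ill} works out one model by hand, and Section \ref{s-ex} describes the scope of the definition. Comparisons of models are the subject of Section \ref{s-comp}, and the classical assumptions of extreme value theory are treated in Section \ref{s-further}. Section \ref{s-end} records what remains open. The theorems are proved in Appendix \ref{s-app}.

\section{Explicit models and their indices}
\label{s-main}

A \textit{structure} is a collection of subsets of the spaces $\R^n$, $n\ge1$, that contains all sets given by polynomial inequalities and is closed under finite unions, complements, Cartesian products and coordinate projections. Its members are called \textit{definable}, and a function is definable if its graph is. We allow the values $\pm\infty$, provided that they are taken on definable sets. Compositions, inverses, partial derivatives, limits and suprema of definable functions are definable. A structure is \textit{o-minimal} if its subsets of $\R$ are finite unions of points and intervals (cf.\ van den Dries, 1998; van den Dries and Miller, 1996).

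We need three o-minimal structures. The structure $\R_{\exp}$ is generated by the exponential function (Wilkie, 1996). The structure $\Ran$ is generated by the restrictions to $[-1,1]^n$ of functions that are analytic near this cube; we call its sets and functions \textit{subanalytic}. The third is the Pfaffian closure $\mathcal P$ of $\Ran$ (Speissegger, 1999). It contains the other two and has the following property: if $B$ is an open box, possibly unbounded, and $h:B\to\R$ is a $C^1$ solution of
\begin{equation}\label{pfaff}
\partial_i h(x)=G_i(x,h(x)),\qquad i=1,\dots,n,
\end{equation}
where the $G_i$ are $C^1$ on $B\times\R$ and definable in $\mathcal P$, then $h$ is definable in $\mathcal P$.

Thus $\mathcal P$ contains logarithms, real powers, and the sine on bounded intervals. It also contains the distribution and quantile functions of the normal, Student, gamma and beta laws with fixed parameters. It does not contain the integer part, or the sine on the whole line.

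From now on, `definable' refers to a fixed structure $\mathcal R$ with $\R_{\exp}\subseteq\mathcal R\subseteq\mathcal P$. In the examples we take $\mathcal R=\mathcal P$.

\begin{definition}\label{def-ex}\rm
A random vector $X$ is \textit{explicit} if it is distributed as $T(Z)$, where $T:\R^n\to\R^d$ is definable and $Z$ has a density proportional to a definable function $p:\R^n\to[0,\infty)$. A copula is \textit{explicit} if it is the copula of an explicit vector with continuous margins.
\end{definition}

The number $n$ is arbitrary, and $T$ need be neither continuous nor one-to-one. The copula may be singular and is not required to be definable. Margins and survival copulas of explicit copulas are clearly explicit, so the restriction to the lower tail loses nothing.

A \textit{path} is a map $\varphi:(0,1)\to(0,1]^d$ with $\varphi_1(u)\cdots\varphi_d(u)=u^d$. We call it \textit{maximal} if $C(\varphi(u))=\Pi^*(u)$ for all $u$. When $d=2$, Furman et al.\ (2015) call a path admissible if both coordinates tend to $0$ with $u$. Their paths of maximal dependence are the admissible maximal paths.

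\begin{theorem}\label{t-main}
Let $C$ be an explicit copula of dimension $d\ge2$.
\begin{enumerate}[(a)]
\item There is a definable function $g$ such that $\Pi^*(u)\sim g(u)$ when $u\downarrow0$. Representation (\ref{kap}) holds with $\kappa_L^*\in[1,d]$, and $\ell^*(u)$ has a limit in $[0,\infty]$. Both limits in (\ref{lamchi}) exist.
\item For every $\eps>0$ there is a definable path $\varphi$, with coordinates regularly varying at $0$, such that $C(\varphi(u))\ge(1-\eps)\Pi^*(u)$ for all small $u$. If $C$ is itself definable, then $\varphi$ can be chosen maximal.
\item If $d=2$, then either $\Pi^*(u)\sim cu^2$ for some $c\in[1,\infty)$, or every maximal path is admissible.
\end{enumerate}
\end{theorem}

The first alternative in (c) cannot be omitted, because the Farlie--Gumbel--Morgenstern copula with a negative parameter has no admissible maximal path (Furman et al., 2015).

Theorem \ref{t-main} rests on the following result, which makes no reference to probability.

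\begin{theorem}\label{t-int}
Let $f:\R^m\times\R^n\to[0,\infty]$ be definable, and let $\eps>0$. Then there is a definable function $g:\R^m\to[0,\infty]$ such that
\begin{equation}\label{approx}
g(x)\le\int_{\R^n}f(x,y)\,dy\le(1+\eps)\,g(x)\qquad\text{for all } x\in\R^m .
\end{equation}
In particular, the set of those $x$ for which the integral is finite is definable.
\end{theorem}

One may read the theorem as saying that a Laplace-type approximation always exists, uniformly in the parameters. We cannot take $\eps=0$ in general. Indeed, the gamma function on $(0,\infty)$ is an integral of a function definable in $\R_{\exp}$, yet it is not definable there (van den Dries et al., 1997).

\begin{corollary}\label{c-ratio}
Let $X$ be an explicit vector, and let $A_t$ and $B_t$, $t\in\R$, be the sections of two definable subsets of $\R\times\R^d$. If $\PP[X\in B_t]>0$ for all large $t$, then $\PP[X\in A_t]/\PP[X\in B_t]$ has a limit in $[0,\infty]$ when $t\to\infty$.
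\end{corollary}

The proof of Theorem \ref{t-int} adapts the asymptotic integration of Rosenlicht (1983), which produces an approximate primitive of a germ at infinity in a Hardy field of finite rank. We show that this construction works along an arbitrary ultrafilter on the space of parameters and variable together. The required finiteness of rank comes from the theorem of the complement of Lion and Speissegger (2010) and from the valuation inequality. Compactness then yields finitely many approximate primitives that serve all values of the parameters. This uniformity is what allows us to integrate again.

\section{An illustration}
\label{s-ill}

Parametric integrals of subanalytic functions have leading terms of the form $cu^{\kappa}|\log u|^{\beta}$. A common-shock model already shows that this scale is too narrow for Theorem \ref{t-main}.

Let $Z_0$ be uniform on $(0,1)$, and let $Z_1$ be independent of $Z_0$ with $\PP[Z_1\le e^{-a}]=e^{-\sqrt a}$ for $a\ge0$. The pair $X=\max\{Z_0,Z_1\}$, $Y=Z_0$ is explicit, and
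\[
-\log\PP[X\le e^{-a},\,Y\le e^{-b}]=\max\{a,b\}+\sqrt a .
\]
For $u=e^{-t}$, the constraint in (\ref{pistar}) reads $a+\sqrt a+b=2t$. We therefore minimize $\max\{a+\sqrt a,\,2t-a\}$, and the minimum occurs when $2a+\sqrt a=2t$. On the diagonal we have instead $a+\sqrt a=b=t$. Solving the two quadratic equations gives
\[
\Pi^*(u)\sim e^{1/8}\,u\,e^{-\frac12\sqrt{|\log u|}},\qquad
C(u,u)\sim e^{1/2}\,u\,e^{-\sqrt{|\log u|}} .
\]
Hence $\kappa_L^*=1$ and $\lambda_L^*=0$, while $\ell^*$ decays faster than every power of the logarithm. The diagonal gives the same two indices, although $C(u,u)/\Pi^*(u)\to0$.

\section{Examples}
\label{s-ex}

\subsection{Copulas in closed form}

Every definable copula is explicit. To see this, let $U$ have distribution function $C$. For $w$ in the support of $(U_1,\dots,U_{k-1})$, put
\[
L_k(w,v):=\lim_{\delta\downarrow0}\PP\big[U_k\le v \;\big|\; |U_i-w_i|\le\delta \text{ for all } i<k\big].
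\]
The conditional probability is a definable function of $(w,v,\delta)$, so the limit exists and is definable. By the differentiation theorem for measures, for almost every $w$ it agrees at all rational $v$ with the conditional distribution function of $U_k$. The conditional quantile functions thus have definable versions. Applying them successively to independent uniform variables produces $U$.

This covers the Marshall--Olkin, generalized Clayton and Farlie--Gumbel--Morgenstern copulas, all Archimedean copulas with definable generators, and finite mixtures of these. Non-singular Gaussian and Student copulas of any dimension are definable too. Indeed, the partial derivatives of the corresponding distribution functions are expressed through those of one dimension less, and so (\ref{pfaff}) applies inductively.

\subsection{Factors, mixtures and aggregated risks}

If $X$ and $Y$ are explicit and independent, then every definable function of $(X,Y)$ is explicit. Hence, when the margins are continuous, the theorems apply to elliptical laws with an explicit radius, and to skew-normal, skew-$t$ and generalized hyperbolic laws. They also apply to factor models with explicit factors and definable links. Sums, products, maxima and reinsurance layers of the components of an explicit vector form an explicit vector again.

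\subsection{Vine copulas}

A vine is simulated from independent uniform variables by composing partial derivatives of its pair-copulas and their inverses (cf.\ Aas et al., 2009). Therefore every vine with absolutely continuous definable pair-copulas is explicit. The dimension and the tree structure are arbitrary, and Gaussian, Student, Clayton, Gumbel and Frank pairs may be combined freely.

\subsection{A model that is not explicit}

Some restriction on the formulas is necessary. Let $Z_1$ and $Z_2$ be independent and uniform on $(0,1)$, and put $U=Z_1$ and $V=2^{\lfloor\log_2Z_1\rfloor}(1+Z_2)$. Both variables are uniform. When $u=2^{-k}$, we have $\Pi^*(u)=C(u,u)=u$.

When $u=3\cdot2^{-k-1}$ with $k\ge1$, we have $C(u,u)=5u/6$. Let $xy=u^2$ with $x\le y$. If $x\le0.9u$, then $C(x,y)\le0.9u$. Otherwise $C(x,y)\le C(u,u)+y-u\le17u/18$. Thus $\lambda_L^*$ does not exist and (\ref{kap}) fails, after a single use of the integer part.

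\section{Comparisons of explicit models}
\label{s-comp}

Furman et al.\ (2015) order two copulas by the limit of the ratio of their maximal probabilities, or of the logarithms of these. For explicit copulas, both comparisons can always be made.

\begin{theorem}\label{t-comp}
\begin{enumerate}[(a)]
\item If $C_1$ and $C_2$ are explicit copulas, then the ratios
\[
\frac{\Pi^*(u\mid C_1)}{\Pi^*(u\mid C_2)},\qquad
\frac{\log\Pi^*(u\mid C_2)}{\log\Pi^*(u\mid C_1)},\qquad
\frac{C_1(u,\dots,u)}{\Pi^*(u\mid C_1)}
\]
have limits in $[0,\infty]$ when $u\downarrow0$.
\item If $X$ is a positive explicit random variable with a finite moment of some positive order, then $\VaR_q[X]$ is asymptotically equivalent to a definable function when $q\uparrow1$. Consequently, for an explicit vector with such components, the ratio $\VaR_q[\sum_iX_i]/\sum_i\VaR_q[X_i]$ has a limit.
\end{enumerate}
\end{theorem}

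Within a parametric family, the type of tail dependence has only finitely many regimes.

\begin{theorem}\label{t-par}
Let $C_\theta$ be explicit copulas indexed by a definable set $\Theta$, and suppose that the functions $p(\theta,z)$ and $T(\theta,z)$ of Definition \ref{def-ex} are definable jointly in $(\theta,z)$. Then the function $\theta\mapsto\kappa_L^*(C_\theta)$ and the set $\{\theta:\lambda_L^*(C_\theta)>0\}$ are definable. In particular, $\Theta$ splits into finitely many connected $C^1$ manifolds, on each of which $\kappa_L^*$ is $C^1$ and $\lambda_L^*$ is either identically zero or everywhere positive.
\end{theorem}

Since $p$ need not be normalized, $\theta$ may include shape parameters, such as the degrees of freedom of a Student copula.

\section{Further regularity}
\label{s-further}

The same method establishes the standard assumptions of extreme value theory.

\begin{theorem}\label{t-evt}
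Let $C$ be an explicit copula.
\begin{enumerate}[(a)]
\item The tail copula $\lim_{u\downarrow0}C(uw)/u$ exists for all $w\in(0,\infty)^d$, and $C$ lies in the max-domain of attraction of an extreme value copula.
\item Suppose that $C(u,\dots,u)\ge u^M$ for some $M$ and all small $u$. Then for every $\omega\in(0,\infty)^d$ the function $u\mapsto C(u^{\omega_1},\dots,u^{\omega_d})$ is regularly varying at $0$, and
\[
\lim_{u\downarrow0}\frac{C(w_1u^{\omega_1},\dots,w_du^{\omega_d})}{C(u^{\omega_1},\dots,u^{\omega_d})}
\]
exists in $(0,\infty)$ for every $w\in(0,\infty)^d$.
\item Let $E^{(1)},E^{(2)},\dots$ be independent copies of $E=(-\log U_1,\dots,-\log U_d)$, where $U$ has distribution function $C$. The sets $\{E^{(k)}/\log n:k\le n\}$ converge in probability, in the Hausdorff distance, to a compact set $\Gamma$. Moreover,
\[
\max_{x\in\Gamma}\,(x_1+\dots+x_d)=d/\kappa_L^* .
\]
If $\varphi$ is a maximal path, then every limit point of $(\log\varphi_i(u)/\log\Pi^*(u))_{i\le d}$ when $u\downarrow0$ is a point of $\Gamma$ at which this maximum is attained.
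\end{enumerate}
\end{theorem}

Part (b) with $\omega=(1,\dots,1)$ is the condition of Ledford and Tawn (1996), together with the existence of the tail order function of Hua and Joe (2011). For general $\omega$ it gives the regular variation assumed by Wadsworth and Tawn (2013). Its hypothesis holds, for example, whenever $C$ dominates the independence copula.

The links between large deviations, limit sets and tail exponents are known (cf.\ de Valk, 2016; Nolde and Wadsworth, 2022). The point of part (c) is that the limit set always exists.

\begin{theorem}\label{t-uni}
Let $X$ be an explicit random variable with a continuous distribution function $F$ and right endpoint $x^*$. Then either $F$ lies in a max-domain of attraction, or its tail is slowly varying. The latter means that $1-F(x)$ when $x^*=\infty$, or $1-F(x^*-1/x)$ when $x^*<\infty$, is slowly varying as $x\to\infty$.
\end{theorem}

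\section{Concluding notes}
\label{s-end}

For models with continuous margins that are built definably from finitely many latent variables, the existence of the indices of maximal tail dependence need not be assumed. It follows from the way in which the model is written, and so does the existence of the tail copula and of the limit set.

Three questions remain open. First, the proof uses compactness, and so it gives neither the values of the indices nor rates of convergence. Second, we have not shown that parametric integrals are themselves definable in some o-minimal structure. For this reason, when $C$ is explicit but not definable, Theorem \ref{t-main}(b) gives regular variation only for nearly maximal paths. Third, models with infinitely many latent variables, such as random sums, are not covered in general.

\section*{References}
\def\hang{\par\smallskip\hangindent=\parindent\noindent}

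\hang \textsc{Aas, K., Czado, C., Frigessi, A. and Bakken, H.} (2009) Pair-copula constructions of multiple dependence. \textit{Insurance: Mathematics and Economics} 44, 182--198.

\hang \textsc{Cluckers, R. and Miller, D.J.} (2011) Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \textit{Duke Mathematical Journal} 156, 311--348.

\hang \textsc{Comte, G., Lion, J.-M. and Rolin, J.-P.} (2000) Nature log-analytique du volume des sous-analytiques. \textit{Illinois Journal of Mathematics} 44, 884--888.

\hang \textsc{de Haan, L. and Ferreira, A.} (2006) \textit{Extreme Value Theory: An Introduction.} Springer, New York.

\hang \textsc{de Valk, C.} (2016) Approximation and estimation of very small probabilities of multivariate extreme events. \textit{Extremes} 19, 687--717.

\hang \textsc{Dembo, A. and Zeitouni, O.} (1998) \textit{Large Deviations Techniques and Applications.} (Second Edition.) Springer, New York.

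\hang \textsc{Engelke, S., Opitz, T. and Wadsworth, J.} (2019) Extremal dependence of random scale constructions. \textit{Extremes} 22, 623--666.

\hang \textsc{Furman, E., Kuznetsov, A., Su, J. and Zitikis, R.} (2016) Tail dependence of the Gaussian copula revisited. \textit{Insurance: Mathematics and Economics} 69, 97--103.

\hang \textsc{Furman, E., Su, J. and Zitikis, R.} (2015) Paths and indices of maximal tail dependence. \textit{ASTIN Bulletin} 45, 661--678.

\hang \textsc{Hardy, G.H.} (1910) \textit{Orders of Infinity.} Cambridge University Press, Cambridge.

\hang \textsc{Hua, L. and Joe, H.} (2011) Tail order and intermediate tail dependence of multivariate copulas. \textit{Journal of Multivariate Analysis} 102, 1454--1471.

\hang \textsc{Joe, H., Li, H. and Nikoloulopoulos, A.K.} (2010) Tail dependence functions and vine copulas. \textit{Journal of Multivariate Analysis} 101, 252--270.

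\hang \textsc{Kaiser, T.} (2005) On convergence of integrals in o-minimal structures on archimedean real closed fields. \textit{Annales Polonici Mathematici} 87, 175--192.

\hang \textsc{Karpinski, M. and Macintyre, A.} (1997) Approximating the volume of general Pfaffian bodies. In: \textit{Structures in Logic and Computer Science}, Lecture Notes in Computer Science 1261, pp.\ 162--173. Springer, Berlin.

\hang \textsc{Koike, T., Hofert, M. and Tsunekawa, H.} (2026a) Tail copula representation of path-based maximal tail dependence. arXiv:2604.05985.

\hang \textsc{Koike, T., Hofert, M. and Tsunekawa, H.} (2026b) Measuring multivariate maximal tail dependence. arXiv:2605.25766.

\hang \textsc{Ledford, A.W. and Tawn, J.A.} (1996) Statistics for near independence in multivariate extreme values. \textit{Biometrika} 83, 169--187.

\hang \textsc{Lion, J.-M. and Speissegger, P.} (2010) The theorem of the complement for nested sub-Pfaffian sets. \textit{Duke Mathematical Journal} 155, 35--90.

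\hang \textsc{Nolde, N. and Wadsworth, J.L.} (2022) Linking representations for multivariate extremes via a limit set. \textit{Advances in Applied Probability} 54, 688--717.

\hang \textsc{Rosenlicht, M.} (1983) The rank of a Hardy field. \textit{Transactions of the American Mathematical Society} 280, 659--671.

\hang \textsc{Simpson, E.S., Wadsworth, J.L. and Tawn, J.A.} (2021) A geometric investigation into the tail dependence of vine copulas. \textit{Journal of Multivariate Analysis} 184, 104736.

\hang \textsc{Speissegger, P.} (1999) The Pfaffian closure of an o-minimal structure. \textit{Journal f\"ur die reine und angewandte Mathematik} 508, 189--211.

\hang \textsc{van den Dries, L.} (1997) $T$-convexity and tame extensions II. \textit{Journal of Symbolic Logic} 62, 14--34.

\hang \textsc{van den Dries, L.} (1998) \textit{Tame Topology and O-minimal Structures.} Cambridge University Press, Cambridge.

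\hang \textsc{van den Dries, L., Macintyre, A. and Marker, D.} (1994) The elementary theory of restricted analytic fields with exponentiation. \textit{Annals of Mathematics} 140, 183--205.

\hang \textsc{van den Dries, L., Macintyre, A. and Marker, D.} (1997) Logarithmic-exponential power series. \textit{Journal of the London Mathematical Society} 56, 417--434.

\hang \textsc{van den Dries, L. and Miller, C.} (1996) Geometric categories and o-minimal structures. \textit{Duke Mathematical Journal} 84, 497--540.

\hang \textsc{Wadsworth, J.L. and Tawn, J.A.} (2013) A new representation for multivariate tail probabilities. \textit{Bernoulli} 19, 2689--2714.

\hang \textsc{Wilkie, A.J.} (1996) Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \textit{Journal of the American Mathematical Society} 9, 1051--1094.

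\appendix
\section{Appendix: proofs}
\label{s-app}

We use the following standard properties of o-minimal structures without further comment (van den Dries, 1998; van den Dries and Miller, 1996).
\begin{itemize}
\item For every $k$, a definable function of one variable is $C^k$ and monotone on each of finitely many intervals, which cover its domain up to finitely many points. In particular, it has one-sided limits in $[-\infty,\infty]$.
\item Every definable family of non-empty sets has a definable selection.
\item A definable set can be partitioned into finitely many $C^1$ cells, on each of which finitely many given definable functions are $C^1$ and of constant sign. In $\Ran$, one may replace `$C^1$' by `analytic'. A cell in $\R^m\times\R$ is either a graph or a \textit{band} $\{(x,y):x\in B,\ \alpha(x)<y<\beta(x)\}$, with $B$, $\alpha$ and $\beta$ definable.
\end{itemize}
We also use two deeper results.

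\medskip\noindent
\textbf{Theorem of the complement} (Lion and Speissegger, 2010, applied to $\Ran$). \textit{Every set definable in $\mathcal P$ is a finite union of coordinate projections of sets $S\cap V_1\cap\dots\cap V_l$, where $S$ is subanalytic and the $V_j$ are nested Rolle leaves over $\Ran$.}

\medskip
We need only the following property of a nested Rolle leaf $V$. There are a subanalytic $C^2$ manifold $M$ and a subanalytic $C^1$ field of subspaces $\Delta(p)\subseteq T_pM$, of constant dimension, such that $V$ is a submanifold of $M$ with $T_pV=\Delta(p)$ for all $p\in V$.

\medskip\noindent
\textbf{Valuation inequality} (van den Dries et al., 1994; Wilkie, 1996; van den Dries, 1997). \textit{An elementary extension of $\Ran$ that is generated over $\R$ by $r$ elements has a natural value group of dimension at most $r$ over $\mathbb Q$.}

\medskip
By compactness, this has the following concrete form. If $\Psi_0,\dots,\Psi_r:\R^r\to(0,\infty)$ are subanalytic, then $\R^r$ is a finite union of sets on each of which some product $\Psi_0^{n_0}\cdots\Psi_r^{n_r}$, with integers $n_i$ not all zero, lies between two positive constants.

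\subsection{Integration}

Points of $\R^m\times\R$ are written as $(x,y)$. We call a subset of $\R^m\times\R$ \textit{thin} if it contains only finitely many points above each $x$. The first lemma says that all the derivatives of a definable function depend subanalytically on finitely many quantities.

\begin{lemma}\label{l-jets}
Let $f:\R^m\times\R\to\R$ be definable in $\mathcal P$. Up to a thin set, $\R^m\times\R$ is covered by finitely many sets $E$ with the following property. There are an integer $r$, a map $\sigma:E\to\R^r$ and subanalytic functions $\Psi_0,\Psi_1,\dots$ on $\R^r$ such that $\partial_y^kf=\Psi_k\circ\sigma$ on $E$ for every $k\ge0$.
\end{lemma}

\begin{proof}
The graph of $f$ is a finite union of projections, onto the first $m+2$ coordinates, of sets $W=S\cap V_1\cap\dots\cap V_l\subseteq\R^r$ as above. Fix one of them. Let $M_j$ and $\Delta_j$ be associated with $V_j$. We may assume that $S\subseteq M_j$ for all $j$.

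For a submanifold $N\subseteq S$ and $p\in N$, let $A_N(p)$ be the affine space of those vectors in $T_pN\cap\bigcap_j\Delta_j(p)$ whose first $m+1$ coordinates are $(0,\dots,0,1)$. We claim that $S$ has a finite partition into subanalytic analytic manifolds $N$, each of one of two kinds:
\begin{enumerate}[(i)]
\item $A_N(p)$ is empty for all $p\in N$;
\item there is a subanalytic analytic vector field $\xi$ on $N$ with $\xi(p)\in A_N(p)$ for all $p\in N$.
\end{enumerate}
We argue by induction on $\dim S$, noting that points are of kind (i). Partition $S$ into analytic cells, and let $N_0$ be a cell of top dimension. The set where $A_{N_0}(p)\neq\emptyset$ is subanalytic, and so is the map that sends $p$ to the shortest vector of $A_{N_0}(p)$. Partition $N_0$ into analytic cells that are compatible with this set and on which the map, where defined, is analytic. The cells of full dimension are open in $N_0$ and have the same tangent spaces, so they are of kind (i) or (ii). The remaining cells of $S$ form a set of smaller dimension, and the claim follows.

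Let $B$ be the projection of $W$ onto the first $m+1$ coordinates. Choose a section $\sigma:B\to W$ definable in $\mathcal P$, so that $\sigma(x,y)=(x,y,f(x,y),\dots)$. For each $N$, let $E_N$ be the set of $(x,y)\in B$ such that, near $y$, the curve $\sigma(x,\cdot)$ is defined, is $C^1$ and lies in $N$. These sets cover $B$ up to a thin set. If $(x,y)\in E_N$, then $\partial_y\sigma(x,y)\in A_N(\sigma(x,y))$, and so $N$ is of kind (ii). Let $\gamma$ be the integral curve of $\xi$ with $\gamma(0)=\sigma(x,y)$.

For small $|t|$, the point $\gamma(t)$ stays in each $V_j$. Indeed, choose local coordinates $(a,b)$ on $M_j$ in which $\Delta_j$ is given by $db=Q(a,b)\,da$, with $Q$ of class $C^1$. Then $V_j$ contains a graph $b=v(a)$ through $\gamma(0)$. Write $\gamma(t)=(a(t),b(t))$. Both $b(t)$ and $v(a(t))$ solve the equation $\dot b=Q(a(t),b)\,\dot a(t)$ with the same initial value, so they coincide.

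Thus $\gamma(t)\in W$ for small $|t|$, and its first $m+1$ coordinates are $(x,y+t)$. If $\pi$ denotes the $(m+2)$th coordinate, it follows that $\pi(\gamma(t))=f(x,y+t)$. Differentiating at $t=0$ gives
\[
\partial_y^kf(x,y)=(\xi^k\pi)(\sigma(x,y)),
\]
where $\xi$ acts as a derivation on the analytic functions on $N$. The functions $\Psi_k:=\xi^k\pi$, extended by $0$ outside $N$, are subanalytic.
\end{proof}

\begin{lemma}\label{l-prim}
Let $f:\R^m\times\R\to[0,\infty)$ be definable, and let $\eps>0$. For a definable function $U:\R^m\times\R\to\R$, put
\[
G(U):=\big\{(x,y):\ \partial_yU \text{ exists and } \partial_yU\le f\le(1+\eps)\,\partial_yU\big\}.
\]
Then finitely many of the sets $G(U)$ cover $\R^m\times\R$ up to a thin set.
\end{lemma}

\begin{proof}
Suppose not. Then there is an ultrafilter on $\R^m\times\R$ that contains no thin set and none of the sets $G(U)$. We call its members \textit{large}. Since $G(0)=\{f=0\}$, we have $f>0$ on a large set.

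\smallskip\noindent
\textit{Step 1: notation.} Identify real-valued definable functions that agree on a large set. They then form a field. A definable function is differentiable in $y$ outside a thin set. If it vanishes on a definable set, then its $y$-derivative vanishes on that set up to a thin set. Hence $w\mapsto w':=\partial_yw$ is a well-defined derivation of the field. For $w\ne0$, put $w^\dagger:=w'/w$.

Write $v\preceq w$ if, for some real $K$, we have $|v|\le K|w|$ on a large set. Any two elements are comparable. Write $v\asymp w$ if $v\preceq w\preceq v$. Write $v\prec w$ if $w\preceq v$ fails, which means that $w\neq0$ and $v/w$ tends to $0$ along the ultrafilter. We call $w\ne0$ \textit{flat} if $w\asymp a$ for a definable function $a$ of $x$ alone, and \textit{steep} otherwise.

It suffices to find a definable $U$ with $U'\asymp f$. Indeed, $f/U'$ then tends along the ultrafilter to a real number $c\neq0$. The set $G(c(1+\eps)^{-1/2}U)$ is therefore large, which is a contradiction.

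\smallskip\noindent
\textit{Step 2: we show that}
\begin{equation}\label{key}
q\preceq1 \ \text{ and } \ w \text{ steep}\quad\Longrightarrow\quad q'\prec w^\dagger .
\end{equation}
Otherwise there are $K$ and a large definable set on which $q'$ and $w'$ exist, $w\ne0$, $|q|\le K$ and $|w^\dagger|\le K|q'|$. Partition this set into cells on which $q$ and $w$ are $C^1$ and $q'$ has constant sign. One of the cells is large. As it is not thin, it is a band. On each of its fibres $q$ is monotone, so the oscillation of $\log|w|$ along the fibre is at most
\[
K\int|q'|\,dy\le2K^2 .
\]
Choose a point $s(x)$ in each fibre definably, and put $a(x)=w(x,s(x))$. Then $w\asymp a$, although $w$ is steep. This proves (\ref{key}). In particular, $w^\dagger\ne0$ for every steep $w$.

\smallskip\noindent
\textit{Step 3: a finiteness property.} Let $\mathcal K$ be the subfield generated over $\R$ by $f,f',f'',\dots$. It is closed under the derivation. One of the sets $E$ of Lemma \ref{l-jets} is large; let $\sigma$ and $r$ belong to it. For every non-zero $w\in\mathcal K$, we have $|w|=\Psi\circ\sigma$ on a large set, where $\Psi$ is a positive subanalytic function on $\R^r$.

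We claim that there are no steep $w_0,\dots,w_r\in\mathcal K$ with $w_r^\dagger\prec\dots\prec w_1^\dagger\prec w_0^\dagger$. If there were, the valuation inequality would give integers $n_i$, not all zero, such that $q:=\prod_iw_i^{n_i}\asymp1$. Let $j$ be the least index with $n_j\ne0$. Then
\[
q'=q\sum_in_iw_i^\dagger\asymp w_j^\dagger,
\]
which contradicts (\ref{key}).

\smallskip\noindent
\textit{Step 4: the primitive.} If $f$ is flat, say $f\asymp a$, take $U=a(x)y$. Otherwise $\mathcal K$ has steep elements. By Step 3, there is a steep $w\in\mathcal K$ such that $w^\dagger\preceq z^\dagger$ for all steep $z\in\mathcal K$. Consider the non-zero element $z:=f/w^\dagger$ of $\mathcal K$.

If $z$ is flat, say $z\asymp a$, take $U=a(x)\log|w|$. Then $U'=aw^\dagger\asymp f$.

If $z$ is steep, then $q:=w^\dagger/z^\dagger\preceq1$, and we take $U=zq$. Since $z'q=zw^\dagger=f$, we obtain
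\[
U'=z'q+zq'=f\,\Big(1+\frac{q'}{w^\dagger}\Big)\asymp f
\]
by (\ref{key}). In every case we have reached the contradiction described in Step~1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-int}]
First let $n=1$ and let $f$ be finite. Take the finitely many sets $G(U)$ of Lemma \ref{l-prim}. Partition $\R^m\times\R$ into cells that are compatible with these sets and on which the functions $U$ are $C^1$. Graphs do not contribute to the integral. A band is not thin, so it lies in one of the sets $G(U)$. On such a band, $U$ is non-decreasing in $y$, and
\[
\int_{\alpha(x)}^{\beta(x)}\partial_yU\,dy=U(x,\beta(x)-)-U(x,\alpha(x)+)\in[0,\infty]
\]
is a definable function of $x$. Let $g(x)$ be the sum of these quantities over the bands that lie above $x$. Then (\ref{approx}) holds.

If $f$ takes the value $\infty$, apply this to $f\mathbf 1_{\{f<\infty\}}$, with the convention $\infty\cdot0=0$. Then reset $g(x)$ to $\infty$ on the definable set of those $x$ for which $\{y:f(x,y)=\infty\}$ contains an interval. For all other $x$, that set of $y$ is finite.

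For general $n$, use Tonelli's theorem and integrate one variable at a time, with the factor $(1+\eps)^{1/n}$ at each step. Finally, the integral is finite exactly when $g(x)<\infty$.
\end{proof}

\subsection{Tail limits}

We call a non-decreasing function $G:[t_0,\infty)\to(-\infty,\infty]$ \textit{tracked} if for every $\eps>0$ there is a definable function $g$ such that
\begin{equation}\label{track}
G(t)\le g(t)\le G(t+\eps)+\eps\qquad\text{for all large } t .
\end{equation}

\begin{lemma}\label{l-one}
Let $G$ be a real-valued function on a half-line $[t_0,\infty)$.
\begin{enumerate}[(i)]
\item Suppose that for every $\eps>0$ there is a definable $g_\eps$ with $|G-g_\eps|\le\eps$ for all large $t$. Then $G-g_0\to0$ for some definable $g_0$.
\item Suppose that $G$ is tracked. Then $\kappa:=\lim G(t)/t$ exists in $[0,\infty]$, and $G(t+h)-G(t)\to\kappa h$ for every $h>0$. If $\kappa<\infty$, then $G-g_0\to0$ for some definable $g_0$.
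\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $g_\eps-g_1$ is definable and eventually bounded, so it converges. Hence the upper and lower limits of $G-g_1$ are finite and differ by at most $2\eps$. Thus $G-g_1$ tends to a constant $c$, and we take $g_0=g_1+c$.

(ii) Let $g$ satisfy (\ref{track}). Its derivative has a limit in $[-\infty,\infty]$, and $g(t)/t$ has the same limit. Since $g(t-\eps)-\eps\le G(t)\le g(t)$, so does $G(t)/t$. This limit $\kappa$ is therefore non-negative and does not depend on $\eps$. For $\eps<h$ and large $t$,
\[
g(t+h-\eps)-g(t)-\eps\le G(t+h)-G(t)\le g(t+h)-g(t-\eps)+\eps .
\]
The outer terms tend to $\kappa(h-\eps)-\eps$ and $\kappa(h+\eps)+\eps$, and we let $\eps\downarrow0$. If $\kappa<\infty$, then (\ref{track}) now gives $0\le g-G\le(\kappa+2)\eps$ for large $t$, so part (i) applies.
\end{proof}

If $X$ is explicit and $(A_s)$ is a definable family of sets, then
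\[
\PP[X\in A_s]=\int p(z)\mathbf 1\{T(z)\in A_s\}\,dz\Big/\int p(z)\,dz .
\]
Applying Theorem \ref{t-int} to both integrals, we find for every $\eps>0$ a definable function $g$ such that
\begin{equation}\label{prob}
g(s)\le\PP[X\in A_s]\le e^{\eps}g(s)\qquad\text{for all } s.
\end{equation}

\begin{proof}[Proof of Corollary \ref{c-ratio}]
By (\ref{prob}), the set of those $t$ for which $\PP[X\in A_t]=0$ is definable. This probability is therefore eventually zero or eventually positive. In the first case the limit is $0$. In the second, Lemma \ref{l-one}(i) applies to the logarithm of the ratio.
\end{proof}

\begin{lemma}\label{l-cop}
Let $C$ be an explicit copula, and let $\eps>0$. There is a definable function $D:(0,1]^d\to[0,1]$ such that
\begin{equation}\label{sandwich}
D(v)\le C(v)\le e^{\eps}D(v^{+}),\qquad\text{where } v_i^{+}:=\min\{1,e^\eps v_i\}.
\end{equation}
In the setting of Theorem \ref{t-par}, the function $D$ can be chosen definable jointly in $(\theta,v)$.
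\end{lemma}

\begin{proof}
Let $C$ be the copula of an explicit vector $X$ with continuous margins $F_i$. By (\ref{prob}), there are definable functions $g_i$ with $g_i\le F_i\le e^{\eps/2}g_i$. For $0<s<1$, the set
\[
\{x:\ e^{-\eps}s\le g_i(x)\le e^{-\eps/2}s\}
\]
is not empty, because it contains every $x$ with $F_i(x)=e^{-\eps/2}s$. Let $q_i(s)$ be a definable selection from this set. Then $e^{-\eps}s\le F_i(q_i(s))\le s$. Put $q_i(1)=\infty$, and let
\[
H(v):=\PP[X_i\le q_i(v_i)\text{ for all } i].
\]
We have $H(v)\le C(v)\le H(v^+)$. Another application of (\ref{prob}) gives a definable $D$ with $D\le H\le e^\eps D$. A parameter $\theta$ can be carried through each of these steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-main}]
(a) Since $C$ is non-decreasing, the constraint in (\ref{pistar}) may be relaxed to $\prod_iv_i\le u^d$. In particular, $\Pi^*$ is non-decreasing. With $D$ as in Lemma \ref{l-cop}, the function
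\[
D^*(u):=\sup\Big\{D(v):\ v\in(0,1]^d,\ \prod_iv_i\le u^d\Big\}
\]
is definable. As $\prod_iv_i^+\le e^{d\eps}\prod_iv_i$, inequalities (\ref{sandwich}) give
\begin{equation}\label{dstar}
e^{-\eps}\,\Pi^*(e^{-\eps}u)\le D^*(u)\le\Pi^*(u).
\end{equation}
Hence $G(t):=-\log\Pi^*(e^{-t})$ is tracked.

We have $C(u^d,1,\dots,1)=u^d$ and $C(v)\le\min_iv_i$, so $t\le G(t)\le dt$. By Lemma \ref{l-one}(ii), the function $\Pi^*$ is regularly varying with an index $\kappa_L^*\in[1,d]$ and is asymptotically equivalent to a definable function. Consequently, $\Pi^*(u)/u^{c}$ has a limit in $[0,\infty]$ for every real $c$. The choices $c=\kappa_L^*$ and $c=1$ give the limit of $\ell^*$ and the index $\lambda_L^*$. Finally, $\chi_L^*=d/\kappa_L^*-1$.

(b) Choose $v(u)$ definably so that $\prod_iv_i(u)\le u^d$ and $D(v(u))\ge e^{-\eps}D^*(u)$. Put $\varphi_i(u)=v_i(u)^{\tau(u)}$, where $\tau(u)=d\log u/\sum_i\log v_i(u)\in(0,1]$. This is a definable path with $\varphi\ge v$. By (\ref{sandwich}), (\ref{dstar}) and part (a),
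\[
C(\varphi(u))\ge e^{-2\eps}\,\Pi^*(e^{-\eps}u)\sim e^{-(2+\kappa_L^*)\eps}\,\Pi^*(u).
\]
As $\eps$ is arbitrary, this gives the required bound. If $C$ is definable, we take instead a definable selection from the set of maximizers in (\ref{pistar}).

In both cases, the function $t\mapsto-\log\varphi_i(e^{-t})$ is definable and takes values in $[0,dt]$. Its derivative therefore has a finite limit, and so $\varphi_i$ is regularly varying.

(c) The ratio $\Pi^*(u)/u^2$ has a limit in $[1,\infty]$. Suppose that the limit is infinite. A maximal path satisfies $\min\{\varphi_1,\varphi_2\}\ge\Pi^*(u)$, and hence $\max\{\varphi_1,\varphi_2\}\le u^2/\Pi^*(u)\to0$.
\end{proof}

We next record two further consequences of (\ref{prob}) and (\ref{sandwich}). For $\omega,w\in(0,\infty)^d$ and large $t$, put
\[
G_{\omega,w}(t):=-\log C(w_1e^{-\omega_1t},\dots,w_de^{-\omega_dt}),
\]
and let $g$ be the same expression with $D$ in place of $C$. By (\ref{sandwich}),
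\[
G_{\omega,w}(t)\le g(t)\le G_{\omega,w}\big(t+\eps/\min_i\omega_i\big)+\eps .
\]
Therefore \textit{each function $G_{\omega,w}$ is tracked}. We write $\mathbf 1=(1,\dots,1)$.

Now let $X$ be an explicit random variable with survival function $\bar F$, and put $Q(t):=\inf\{x:\bar F(x)\le e^{-t}\}$. Take a definable $g$ with $g\le\bar F\le e^\eps g$. The set $\{g\le e^{-t-\eps}\}$ contains $\{\bar F\le e^{-t-\eps}\}$ and is contained in $\{\bar F\le e^{-t}\}$. Its infimum $q(t)$ is definable and satisfies
\begin{equation}\label{quant}
Q(t)\le q(t)\le Q(t+\eps).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t-comp}]
(a) The first two limits exist by Theorem \ref{t-main}(a). For the third, consider the function $G_{\mathbf 1,\mathbf 1}$ of $C_1$. If it is eventually infinite, or if $G_{\mathbf 1,\mathbf 1}(t)/t\to\infty$, then the limit is $0$, because $\Pi^*(u)\ge u^d$. Otherwise, Lemma \ref{l-one}(ii) shows that $C_1(u,\dots,u)$ is asymptotically equivalent to a definable function, and the limit exists again.

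(b) We have $Q(t)=\VaR_{1-e^{-t}}[X]>0$, and $\log Q$ is tracked by (\ref{quant}). If $\mathbf E[X^\alpha]<\infty$, then Markov's inequality gives $\log Q(t)\le t/\alpha+O(1)$. Lemma \ref{l-one}(ii) proves the first assertion. The second follows on applying it to each $X_i$ and to their sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-par}]
Take $\eps=1$ in (\ref{dstar}), with $D^*_\theta(u)$ definable jointly in $(\theta,u)$. Then $\kappa_L^*(C_\theta)=\lim_{u\downarrow0}\log D^*_\theta(u)/\log u$. Also, $\lambda_L^*(C_\theta)>0$ if and only if $\lim_{u\downarrow0}D^*_\theta(u)/u>0$. Both limits are definable functions of $\theta$. The last assertion follows by cell decomposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-evt}]
(a) For $u=e^{-t}$ we have $C(uw)/u=\exp\{t-G_{\mathbf 1,w}(t)\}$, which is at most $\min_iw_i$. If $G_{\mathbf 1,w}$ is eventually infinite, or if $G_{\mathbf 1,w}(t)/t\to\infty$, then the limit is $0$. Otherwise it exists by Lemma \ref{l-one}(ii). The same argument applies to all margins of the survival copula. By inclusion--exclusion, $(1-C(\mathbf 1-uw))/u$ converges for all $w$, which is the domain of attraction condition.

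(b) The hypothesis implies that $G_{\omega,w}(t)=O(t)$. Lemma \ref{l-one}(ii) gives the regular variation, and it shows that $G_{\omega,w}-G_{\omega,\mathbf 1}$ has a limit in $[-\infty,\infty]$. For a sufficiently large fixed $h$,
\[
G_{\omega,\mathbf 1}(t-h)\le G_{\omega,w}(t)\le G_{\omega,\mathbf 1}(t+h),
\]
and so the limit is finite.

(c) With the notation of the proof of Lemma \ref{l-cop}, take $E_i=-\log F_i(X_i)$ and $\tilde E_i=-\log g_i(X_i)$. The vector $\tilde E$ is explicit, and $\tilde E-E$ is bounded. By (\ref{prob}), the limit of $t^{-1}\log\PP[\tilde E/t\in B]$ exists in $[-\infty,0]$ for every open box $B$. The laws of $\tilde E/t$ are exponentially tight, since the $E_i$ are unit exponential variables. Hence $\tilde E/t$, and with it $E/t$, satisfies a large deviation principle with speed $t$ and a rate function $I$ whose level sets are compact (Dembo and Zeitouni, 1998, Theorem 4.1.11, Lemma 1.2.18 and Theorem 4.2.13).

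Replacing $t$ by $ct$ and using the uniqueness of the rate function, we get $I(cx)=cI(x)$ for $c>0$. Also, $I(0)=0$, and $I=\infty$ outside $[0,\infty)^d$. Put $\Gamma:=\{I\le1\}$, and let $\delta>0$.

On the closed set of points at distance at least $\delta$ from $\Gamma$, the infimum of $I$ exceeds $1$. Taking $t=\log n$, we see that the expected number of scaled sample points in this set tends to $0$. If $B$ is an open ball centred in $\Gamma$, then $\inf_BI<1$ by homogeneity, and so $n\PP[E/\log n\in B]\to\infty$. Thus $B$ contains a scaled sample point with probability tending to $1$. Covering $\Gamma$ by finitely many such balls of radius $\delta$ proves the convergence.

Now let $x\in[0,\infty)^d$ satisfy $\sum_ix_i=d$. The open set $O=\{z:z_i>x_i\text{ whenever }x_i>0\}$ contains $(1+\delta)x$, and
\[
\Pi^*(e^{-t})\ge\PP[E\ge tx]\ge\PP[E/t\in O].
\]
The large deviation lower bound gives $\kappa_L^*\le(1+\delta)I(x)$. Letting $\delta\downarrow0$ and using homogeneity, we obtain
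\begin{equation}\label{plane}
I(z)\ge\frac{\kappa_L^*}{d}\sum_iz_i\qquad\text{for all } z .
\end{equation}

Let $\varphi$ be a maximal path. The vectors $(\log\varphi_i(u)/\log u)_{i\le d}$ lie in the compact simplex $\{x\ge0:\sum_ix_i=d\}$. Let $\omega$ be their limit along a sequence $u=e^{-t}\downarrow0$. Along this sequence, we eventually have $\Pi^*(e^{-t})\le\PP[E/t\ge\omega-\delta\mathbf 1]$. By the large deviation upper bound, the infimum of $I$ over $\{z\ge\omega-\delta\mathbf 1\}$ is at most $\kappa_L^*$. As $\delta$ is arbitrary and the level sets of $I$ are compact, there is $z\ge\omega$ with $I(z)\le\kappa_L^*$. Inequality (\ref{plane}) forces $\sum_iz_i\le d$, and so $z=\omega$. Thus $\omega/\kappa_L^*$ lies in $\Gamma$ and has coordinate sum $d/\kappa_L^*$. By (\ref{plane}), no point of $\Gamma$ has a larger sum. Since $\log\Pi^*(u)/\log u\to\kappa_L^*$, both remaining assertions follow.
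\end{proof}

\begin{proof}[Proof of Theorem \ref{t-uni}]
Let $\eps<1$, and take $q$ as in (\ref{quant}). Since $F$ is continuous, $Q$ is strictly increasing and $\bar F(Q(t))=e^{-t}$. Hence $q$ is eventually $C^2$ with $q'>0$, and $q''/q'$ has a limit $\xi\in[-\infty,\infty]$. For real $h$ and large $t$,
\begin{equation}\label{incr}
q(t+h-\eps)-q(t)\le Q(t+h)-Q(t)\le q(t+h)-q(t-\eps).
\end{equation}
We have $t^{-1}\log q'(t)\to\xi$. By the mean value theorem, (\ref{incr}) with $h=1$ gives $t^{-1}\log(Q(t+1)-Q(t))\to\xi$. Thus $\xi$ does not depend on $\eps$.

Suppose that $\xi$ is finite. Then $(q(t+b)-q(t+a))/q'(t)\to\int_a^be^{\xi s}\,ds$ for all real $a$ and $b$. Dividing (\ref{incr}) by $q'(t)$, and letting $t\to\infty$ and then $\eps\downarrow0$, we find that
\[
\frac{Q(t+h)-Q(t)}{Q(t+1)-Q(t)}\to\frac{\int_0^he^{\xi s}\,ds}{\int_0^1e^{\xi s}\,ds}\qquad\text{for every real } h.
\]
Hence $F$ lies in the max-domain of attraction with index $\xi$ (de Haan and Ferreira, 2006, Theorem 1.1.6).

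If $\xi=\infty$, then $x^*=\infty$, and $q'/q\to\infty$ by l'H\^opital's rule. If $\xi=-\infty$, then $x^*<\infty$, and similarly $q'/(x^*-q)\to\infty$. Thus a bounded change of $\log x$ in the first case, or of $\log(x^*-x)$ in the second, changes $q^{-1}(x)$ by $o(1)$ when $x\uparrow x^*$. By (\ref{quant}), we have $|\log\bar F(x)+q^{-1}(x)|\le\eps$. Since $\eps$ is arbitrary, the tail is slowly varying.
\end{proof}

\end{document}
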